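# Nearly Instance-Optimal Identification in the Presence of Outliers and Unknown Moving Average Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with a fixed number of parameters and deterministic regressors is observed in moving average noise, and an adversary alters $k$ of the $n$ outputs. The noise filter has a known bound on its order, but it may be non-minimum phase and may have zeros on the unit circle. The innovations have a log-concave density, or a density from a larger class specified below. Under polynomial bounds on the sizes of the regressors and parameters, we determine the best attainable accuracy for each regressor sequence, filter, density and $k$. We also construct one estimator that attains it without knowing the filter, the density or $k$. Both results hold up to powers of $\log n$ in the error and in the number of outliers. The estimator is a finite search and is not claimed to be efficient.

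**Key words:** Robust identification, Outliers, Moving average noise, Adaptive estimation, Minimax lower bound

## 1. Introduction

Measurement records often contain both coloured noise and a few gross errors, and usually little is known about either. Bai [2] studied identification in this situation. In his model, white noise of unknown distribution passes through an unknown FIR filter that need not be minimum phase, and up to $k$ outputs are arbitrary. His estimate is the best uniform fit after $k$ constraints have been discarded. The analysis in [2] concerns convergence and gives no rate. It leaves open how accurately such a system can be identified, and how much accuracy is lost by not knowing the noise.

The answers known to us cover special cases. For independent uniform noise without outliers, the uniform fit reaches the rate $1/n$ [19]. Outliers have been treated together with independent noise for Gaussian Toeplitz regressors [18], for Gaussian linear models [5] and for state space models [8, 16]. Adaptation to an unknown density is classical for invertible ARMA models with finite Fisher information and no outliers [9]. The closest work to ours is that of Compton and Valiant [4], who estimate a location from independent, uncorrupted samples. They show that the two-point testing bound is nearly attainable without knowing the density if it is symmetric and log-concave, but not if it is merely symmetric and unimodal. See [3] for adaptive regression. It is also known that, without outliers, zeros of the noise spectrum speed up linear estimation [1] and the decoding of noise-shaped quantizers [17].

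We answer both questions, up to logarithms, for each individual instance. Fix the number of parameters and a bound on the filter order. Let the innovations be log-concave, or more generally satisfy Assumption 3.1, which also bounds magnitudes by $n$. No symmetry or excitation condition is imposed. Let $\rho^*(k)$ be the minimax error of an oracle that knows the filter, the density and $k$. Our estimator knows none of these, and with probability at least $1-n^{-2}$ it satisfies

$$|\hat\theta-\theta|\le C\log^4 n\cdot\rho^*\big(C(k+\log^2n)\log n\big)\tag{1.1}$$

in every seminorm at once.

The proof shows that a change of parameter is detectable essentially when a vote among disjoint time windows detects it. This criterion gives explicit rates. Let $r$ be the largest multiplicity of a filter zero on the unit circle. Let $\gamma=1$ for uniform and $\gamma=2$ for Gaussian innovations, with Beta densities giving the values between. For $\log n\le k\le n/C$, the optimal errors are as follows, up to powers of $\log n$.

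| Filter | Regressors | Optimal error |
|---|---|---|
| $r=0$ | i.i.d., bounded, nonsingular covariance | $k^{2/\gamma-1}n^{-1/\gamma}+k/n$ |
| $r\ge1$ | the same | $(k/n)^{r-1/2+1/\gamma}$ |
| $r\ge1$ | non-constant sinusoid at such a zero | $(k/n)^{r+1/\gamma}$ |

No bounded input improves on the last line by more than logarithms.

Several ingredients have earlier sources. The two-point benchmark follows [6], and Hamming-type distances for robustness under dependence appear in [14]. Rearranging residuals is the idea behind the permutation tests of [7, 10], and voting over blocks comes from median-of-means methods [11]. Comparing square roots of counts on half-lines at a logarithmic loss follows [4, 15]. The division into about $k^2$ blocks is in the spirit of [12].

Section 2 explains the ideas on an example and Section 3 sets up the model. The estimator is given in Section 4. Section 5 proves the upper bound, the lower bound and the rates. Section 6 discusses limitations.

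## 2. A motivating example and problem statement

This section is informal. Consider

$$y_i=\theta+\eta_i-\eta_{i-1},\qquad i=1,\dots,n,$$

with independent $\eta_i$. The partial sums of the outputs are $i\theta+\eta_i-\eta_0$, a straight line in white noise. From $L$ consecutive outputs its slope can be found to within about $L^{-2}$ if $\eta_i$ is uniform, and $L^{-3/2}$ if it is Gaussian.

A single outlier puts a step in the line and spoils all later sums. Thus one cannot whiten the data and then apply a robust method for independent noise. One can, however, cut the record into $10k$ windows, estimate the slope in each and take the median. The error is then of order $(k/n)^2$ or $(k/n)^{3/2}$.

Two problems arise. The first is whether a method that uses the record as a whole can do much better. We show that it cannot. The second is that both the windows and the estimates within them depend on the unknown filter and density.

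For the second problem we use stationarity. At the true parameter, the residuals and any cyclic shift of them receive nearly the same vote, whichever noise model is used to conduct the vote. At a wrong parameter, the vote built from the true noise model separates the residuals from one of their shifts. We can therefore try all noise models without deciding which is correct.

## 3. System description

Consider

$$y_i=\phi_i^T\theta+\mu+v_i+o_i,\qquad v_i=\sum_{j=0}^{N-1}\alpha_j\eta_{i-j},\qquad i=1,\dots,n,\tag{3.1}$$

or, in vector form, $y=\Phi\theta+\mu+A\eta+o$. A scalar added to a vector is added to each entry. The regressors $\phi_i\in R^m$ are deterministic and known. The offset $\mu$ is unknown, as in the augmented system of [2]. The $\eta_t$ are i.i.d. with density $f$ and distribution function $F$. Their location and scale can be absorbed into $\mu$ and $\alpha$. The vector $o$ has at most $k$ non-zero entries and may depend on everything else, including the noise.

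We take $f$ of bounded variation, so that $f'$ is a finite signed measure. Define

$$\Psi(u)=\inf_{b:\ \int bf=0}\Big\{\|uf'-bf\|_{TV}+\int b^2f\Big\},$$

$$g(u)=\sup_{H\text{ a half-line}}\Big(\sqrt{P(\eta_1+u\in H)}-\sqrt{P(\eta_1\in H)}\Big)^2 .$$

The first splits the effect of a shift into a rough part and a part of finite Fisher information. The second measures how well a threshold detects the shift.

**ASSUMPTION 3.1.** The numbers $m$, $N$ and $D$ are known, and:

- (a) $\int(1+|x|)\,|f'|(dx)\le D$, and $P(|\eta_1|>x)\le De^{-x/D}$ for $x>0$.
- (b) $\Psi(u)\le D\log(1/u)\,g(u)$ for $0<u\le1/2$.
- (c) All entries of $\theta,\mu,\alpha$ and $\Phi$ have absolute value at most $n$, and $\max_j|\alpha_j|\ge1/n$.

The letter $C$ denotes constants that depend only on $m,N,D$ and may change from line to line. We take $n$ larger than such a constant.

The function $\Psi$ is even and convex, and $\Psi(2u)\le4\Psi(u)$. Integrating $uf'=(uf'-bf)+bf$ up to $x$ and applying the Cauchy–Schwarz inequality gives

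$$\Psi(u)\ge\tfrac14\min\{|u|f(x),\ u^2f(x)^2/F(x)\}.\tag{3.2}$$

The tail bound forces $\sup f\ge1/C$. Together with the choice $b=0$, this yields

$$C^{-1}\min\{|u|,u^2\}\le\Psi(u)\le D|u|.\tag{3.3}$$

**LEMMA 3.1.** *Every log-concave density, normalized to have median $0$ and $f(0)=1/2$, satisfies (a) and (b) with an absolute constant $D$. With $D$ depending on $f$, so do:*

1. *densities of bounded variation and bounded support that jump at an end of the support;*
2. *densities with finite Fisher information and exponential tails.*

*Proof.* Condition (a) is immediate in case 1 and follows from the Cauchy–Schwarz inequality in case 2. Up to constants, $\Psi(u)\lesssim u\lesssim g(u)$ in case 1 and $\Psi(u)\lesssim u^2\lesssim g(u)$ in case 2.

Let $f$ be log-concave. Then $J(\tau)=f(F^{-1}(\tau))$ is concave, so $f\le1$. A mode $x_0$ satisfies $|x_0|\le1$ and $\int|x-x_0|\,|f'|(dx)=1$. Since $F$ is log-concave,

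$$F(x-u)\le F(x)e^{-uf(x)/F(x)},$$

and a similar bound holds for $1-F$. These facts give (a), and also

$$7g(u)\ge\tau\min\{1,\,uJ(\tau)/\tau\}^2 .$$

Let $\tau_0$ be the least $\tau\ge u^2$ with $uJ(\tau)\le\tau$. Then $\tau_0\le1/2$. As $J(\tau)/\tau$ is non-increasing, we have $u^2J(\tau)^2/\tau\le7g(u)$ on $[\tau_0,1/2]$. Using this at $\tau=1/2$ if $\tau_0=u^2$, and at $\tau_0$ otherwise, we get $\tau_0\le14g(u)$.

Replace $J$ on $[0,\tau_0]$ by the line from the origin to $(\tau_0,J(\tau_0))$, and do the corresponding thing near $1$. Call the result $\tilde J$ and take $b=u\tilde J'\circ F$, which has mean zero.

On $(0,\tau_0]$ the function $J-\tilde J$ is concave and lies between $0$ and $2J(\tau_0)$. Its contribution to $\|uf'-bf\|_{TV}$ is therefore at most $4uJ(\tau_0)\le4\tau_0$. Concavity also gives $|J'(\tau)|\le J(\tau)/\tau$ for $\tau\le1/2$, so

$$u^2\int_0^{1/2}\tilde J'^2\le7g(u)\,(1+2\log(1/u)).$$

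The other half is symmetric, and (b) follows. ∎

Put $\|u\|_\Psi=\inf\{\lambda>0:\sum_t\Psi(u_t/\lambda)\le1\}$. This is a norm, and (3.3) gives $\|u\|_\infty/C\le\|u\|_\Psi\le D\|u\|_1$.

**DEFINITION 3.1.** A *window* $I$ is a non-empty finite set of consecutive integers. Let $\tilde I=\{i-j:i\in I,\ 0\le j<N\}$. Let $A_I:R^{\tilde I}\to R^I$ be convolution with $\alpha$, which is onto. The *strength* of a signal $s$ on $I$ is

$$\|s\|_I=\min\{\|u\|_\Psi:\ A_Iu=s_I\}.$$

Strength is a norm of the restriction $s_I$. It increases with $I$, and it is unchanged when $s$ and $I$ are translated together.

**DEFINITION 3.2.** Let $K\ge2$. A signal $s\in R^n$ is *$K$-faint* if every family of $B$ disjoint windows in $[1,n]$ satisfies

$$\sum_I\min\{1,\|s\|_I\}\le K+B/K.\tag{3.4}$$

Constants in (3.4) can be removed by *rescaling*. Suppose that it holds with right side $M(K+B/K)$, where $1\le M\le K/2$. Then $s/(3M^2)$ is $3MK$-faint. Indeed, at most $2MK$ disjoint windows have $\|s\|_I\ge1$, and after division by $3M^2$ the others contribute at most $K+B/(3MK)$.

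**DEFINITION 3.3.** Fix $\Phi,\alpha,f$ and a seminorm $|\cdot|$ on $R^m$. An estimator, which may depend on these and on $k$, *achieves* $\rho$ if the following holds for all $\theta$ and $\mu$: with probability greater than $3/4$, its error is at most $\rho$ for every $o$ with at most $k$ non-zero entries. The infimum of the achievable $\rho$ is $\rho^*(k)$.

## 4. Algorithm and complexity analysis

Let $\Gamma$ be the set of multiples of $n^{-N-10}$ in $[-n,n]$, and let

$$\mathcal D=\{\pm2^{-l}:1\le l\le\lceil\log_2n\rceil\}.$$

For a density satisfying (a) and (b), record three items for each $d\in\mathcal D$:

- a half-line $H_d$ with endpoint in $\Gamma$ that attains at least half of the supremum defining $g(d)$;
- the point $p_d\in\Gamma$ nearest to $P(\eta_1\in H_d)$;
- the integer $\lfloor\log_2\Psi(d)\rfloor$.

Such a half-line exists because $g(d)\ge n^{-3}$, $f\le D$ and the tails are exponential. We call this list the *type* of the density, and fix one representative density for each type that occurs.

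### 4.1. THE ESTIMATOR

Let $S$ be the cyclic shift, so that $(S^jr)_i=r_{i+j}$ with indices modulo $n$. Let $C_1,C_2,C_3$ be sufficiently large constants, chosen in this order, and put $\Lambda=C_2\log^3n$.

*Step 1.* Take a type, a filter $\alpha\in\Gamma^N\setminus\{0\}$, an offset $\mu\in\Gamma$, a vector $\delta\in\Gamma^m-\Gamma^m$ and integers $1\le j,B\le n$. Put $s=S^j\Phi\delta-\Phi\delta$. Write $\|\cdot\|'_I$ for strength computed from this filter and the representative density. Choose $B$ disjoint windows that maximize $\sum_I\min\{1,\|s\|'_I/\Lambda\}$, and ignore those on which $s$ vanishes.

*Step 2.* For each chosen window let $E_I=\{u:A_Iu\text{ is a multiple of }s_I\}$. Let $\mathcal X_I$ be the family of sets $\{t:u_t\ge1\}$ with $u\in E_I$. Call $e\in R^{\tilde I}$ *typical* if $\|e\|_\infty\le C_1\log n$ and

$$\Big|\sqrt{\#\{t\in X:e_t\in H_d\}}-\sqrt{|X|\,p_d}\Big|\le C_1\sqrt{\log n}\tag{4.1}$$

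for all $X\in\mathcal X_I$ and $d\in\mathcal D$. With $\inf\emptyset=\infty$, define

$$T_I(z)=\inf\{\lambda:\ z_I-\lambda s_I=A_Ie\text{ for some typical }e\}.$$

*Step 3.* Let $\chi$ denote clipping to $[0,1]$, and define the *vote*

$$V(r)=\sum_I\chi\Big(\frac12+\frac{\|s\|'_I}{4\Lambda}\,T_I(r-\Phi\delta-\mu)\Big).$$

Let $\mathcal V$ be the set of votes obtained from all choices in Step 1. Each vote carries its own $j$ and $B$.

*Step 4.* Output a minimizer $\hat\theta$, over $\vartheta\in\Gamma^m$, of

$$\max_{V\in\mathcal V}\Big\{V\big(S^j(y-\Phi\vartheta)\big)-V(y-\Phi\vartheta)-C_3\sqrt B\log n\Big\}.\tag{4.2}$$

The algorithm uses only $y,\Phi,N$ and $D$. For log-concave innovations $D$ is an absolute constant.

**LEMMA 4.1.** *The search involves at most $\exp(C\log^2n)$ pairs $(\vartheta,V)$. For the same filter, two densities of the same type give strengths that agree within a factor $C$.*

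*Proof.* A type has $O(\log n)$ entries, each with at most $n^C$ possible values. All other choices together number at most $n^C$.

Let $\Psi$ and $\tilde\Psi$ belong to densities of the same type. For $1/n\le|u|\le1/2$, the recorded values and the doubling property give $\tilde\Psi(u)\le8\Psi(u)$. By (3.3), it follows that $\tilde\Psi(u)\le C\Psi(u)+D/n$ for all $u$. Since $|\tilde I|\le2n$, convexity gives $\|u\|_{\tilde\Psi}\le C\|u\|_\Psi$. ∎

## 5. Convergence results

### 5.1. THE ERROR OF THE ESTIMATOR

We first show that the true parameters may be moved to the grid.

**LEMMA 5.1.** *Round $\theta,\mu,\alpha$ to nearest grid points $\theta^0,\mu^0,\alpha^0$. The laws of the outlier-free outputs of the two systems are within $Cn^{-7}$ in total variation. On every window, the strengths for $\alpha$ and $\alpha^0$ agree within a factor $2$, and $\|\Phi(\theta-\theta^0)\|_I\le Cn^{-7}$.*

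*Proof.* Write $\sum_j\alpha_jz^j$ as a constant times linear factors whose larger coefficient has modulus one. The constant has modulus at least $2^{1-N}\|\alpha\|_1$. Multiplication by one factor can be undone by a recursion, run forwards or backwards, with multiplier of modulus at most one. It therefore reduces the $\ell_1$ norm of a sequence of length at most $2n$ by a factor of at most $2n$.

Hence $\|A_I^Tb\|_1\ge(4n)^{-N}\|b\|_1$ for all $b$. By duality, $A_I$ has a right inverse with entries bounded by $(4n)^N$. The same holds for the rounded filter.

Consequently $A_I=A_I^0(\mathrm{Id}+E)$, where $E$ has entries $O(n^{-10})$, and likewise with the filters exchanged. Also $\Phi(\theta-\theta^0)$ and $\mu-\mu^0$ have preimages with entries $O(n^{-8})$. This proves the statements on strength.

The original outlier-free output is now $\Phi\theta^0+\mu^0+A^0(\eta+E\eta+u)$, with $\|u\|_\infty=O(n^{-8})$. Let $G$ be smooth and compactly supported, with $|G|\le1$. For $0\le\tau\le1$ put $G_\tau(e)=G(e+\tau(Ee+u))$. Then

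$$\frac{d}{d\tau}\mathbb E\,G_\tau(\eta)=\mathbb E\big\langle\nabla G_\tau(\eta),\,(\mathrm{Id}+\tau E)^{-1}(E\eta+u)\big\rangle .$$

Integration by parts and (a) bound each of $|\mathbb E\,\partial_tG_\tau(\eta)|$ and $|\mathbb E\,\eta_{t'}\partial_tG_\tau(\eta)|$ by $C$. The derivative is thus $O(n^{-7})$. ∎

Next, the vote built from the true noise model responds to the signal, even on windows where the signal is very weak.

**LEMMA 5.2.** *Let $V$ be built from the filter of $v$, the type of $f$, and any $\mu,\delta,j,B$. Then, summing over the windows of $V$,*

$$\mathbb E\,V(v+\mu+S^j\Phi\delta)-\mathbb E\,V(v+\mu+\Phi\delta)\ge\frac18\sum_I\min\{1,\|s\|'_I/\Lambda\}.$$

*Proof.* We have $T_I(v+s)=T_I(v)+1$, so no term of the vote decreases. On the event $|T_I(v)|\,\|s\|'_I\le\Lambda$, the term of $I$ increases by at least $\frac14\min\{1,\|s\|'_I/\Lambda\}$. It suffices to show that this event has probability at least $1/2$.

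Since $\dim E_I=N$, we have $|\mathcal X_I|\le(2n+1)^N$. A binomial variable $Y$ satisfies $P(|\sqrt Y-\sqrt{\mathbb EY}|>x)\le2e^{-x^2}$, by [13]. A union bound therefore shows that, with probability at least $1/2$, the vector $\eta_{\tilde I}$ is typical and

$$\Big|\sqrt{\#\{t\in X:\eta_t+d\in H_d\}}-\sqrt{|X|\,P(\eta_1+d\in H_d)}\Big|\le C_1\sqrt{\log n}\tag{5.1}$$

for all $X\in\mathcal X_I$ and $d\in\mathcal D$.

Assume this. Then $\lambda=0$ is admissible in the definition of $T_I(v)$. Let $\lambda$ be any admissible value, with typical vector $e$, and put $u=e-\eta_{\tilde I}$. Then $A_Iu=-\lambda s_I$, so the set $X_d=\{t:u_t/d\ge1\}$ belongs to $\mathcal X_I$.

On $X_d$, each $\eta_t$ has been moved at least as far as $\eta_t+d$. If a shift by $d$ moves points into $H_d$, the count in (4.1) is at least the count in (5.1). If it moves points out of $H_d$, the reverse inequality holds. In either case,

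$$|X_d|\,g(d)\le C\log n.$$

By (b), this gives $|X_d|\Psi(d)\le C\log^2n$.

We now bound $\sum_t\Psi(u_t)$. Summing over $d$, the coordinates with $1/n\le|u_t|<1$ contribute at most $C\log^3n$. Smaller coordinates contribute at most $2D$. Larger ones number at most $C\log n$, and each has $\Psi(u_t)\le2DC_1\log n$. Therefore

$$|\lambda|\,\|s\|_I\le\|u\|_\Psi\le C\log^3n .$$

By Lemma 4.1, $|\lambda|\,\|s\|'_I\le\Lambda$ if $C_2$ is large enough. ∎

The estimator compares a signal only with its shifts. The next lemma shows that nothing except the offset is lost in this way. Averaging over the shifts does not prove it, because the faint signals do not form a convex set.

**LEMMA 5.3.** *Suppose that $S^js-s$ is $K$-faint for every $j$. Then there is a constant $\nu$ such that every family of $B$ disjoint windows in $[1,n]$ satisfies*

$$\sum_I\min\{1,\|s-\nu\|_I\}\le C(K+B/K).$$

*Proof.* Let $L=\lfloor n/(100K)\rfloor$. If $L<N$, the sum is at most $n\le CK$. So assume $L\ge N$, and extend $s$ periodically. For a window $W$ define the seminorm

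$$[x]_W=\max\frac{\sum_I\|x\|_I}{1+B/K},$$

where the maximum is over all $B$ and all families of $B$ disjoint windows in $W$. Note that $\|x\|_W\le2[x]_W$.

*Most windows resemble one pattern.* If $[x]_W\ge1$, then $W$ contains a family with

$$\sum_I\big(\min\{1,\|x\|_I\}-1/K\big)\ge1/2.$$

To see this, take a single window of strength at least one if there is one, and the maximizing family otherwise. A $K$-faint signal therefore has at most $2K$ disjoint windows with $[x]_W\ge1$.

Apply this to $S^js-s$ and windows of length $2L$. Allowing also for windows that wrap around, for each $j$ there are at most $8KL+2L\le n/10$ residues $i$ with

$$[S^{i+j}s-S^is]_{[1,2L]}\ge1.$$

Counting pairs $(i,j)$, we find a shift $w$ of $s$ for which

$$\mathcal G=\{i\bmod n:\ [S^is-w]_{[1,2L]}<1\}$$

has at least $0.9n$ elements.

*The pattern is nearly constant.* Put $W=[1,L]$. For each $0\le h\le L$ there is an $i$ such that both $i$ and $i+h$ lie in $\mathcal G$. Comparing $S^hw$ and $w$ with $S^{i+h}s$ gives $[S^hw-w]_W\le2$. Let

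$$\bar w=\frac1L\sum_{h=0}^{L-1}S^hw,\qquad z=S^Lw-w.$$

Then $[\bar w-w]_W\le2$, $[z]_W\le2$ and $\bar w_{i+1}-\bar w_i=z_i/L$.

Choose $u$ with $A_Wu=z_W$ and $\|u\|_\Psi\le4$. Extend it by zero and let $\tilde z=\alpha*u$ on all integers. The strength of $\tilde z$ is at most $4$ on every window. In a disjoint family, all but $2N$ windows either lie in $W$ or miss the support of $\tilde z$. Hence $[\tilde z]_{W'}\le2+8N$ for every window $W'$.

Put $U_i=L^{-1}\sum_{h\ge1}\tilde z_{i-h}$. On $W$ only the terms with $h\le2L$ occur, so $[U]_W\le4+16N$. Moreover $U$ and $\bar w$ have the same increments on $W$, so $\bar w-U$ equals a constant $\nu$ there. It follows that

$$[S^is-\nu]_W\le C\qquad(i\in\mathcal G).\tag{5.2}$$

*Passing to all windows.* Divide the time axis into blocks $W_p=pL+W$. Of $B$ given disjoint windows, at most $n/L\le200K$ are not contained in a block. Let $B_p$ of them lie in $W_p$. If $pL+j\in\mathcal G$, then (5.2) gives

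$$\sum_{I\subset W_p}\|S^js-\nu\|_I\le C(1+B_p/K).$$

The triangle inequality and the faintness of $S^js-s$ now yield

$$\sum_{p:\ pL+j\in\mathcal G}\ \sum_{I\subset W_p}\min\{1,\|s-\nu\|_I\}\le C(K+B/K).$$

Each $p$ occurs for at least $0.9n$ values of $j$. Averaging over $j$ gives the result. ∎

**THEOREM 5.1.** *Consider the system (3.1) under Assumption 3.1. With probability at least $1-n^{-2}$, the following holds for every $k$ and every $o$ with at most $k$ non-zero entries. There is a constant $\nu$ such that*

$$\frac{\Phi(\hat\theta-\theta)}{C\log^4n}+\nu\quad\text{is $K$-faint, where }K=C(k+\log^2n).$$

*Proof.* By Lemma 5.1, outside an event of probability $Cn^{-7}$ we may regard the outlier-free data as generated by the rounded system. We work with that system until the last paragraph.

Fix a vote $V$ and a deterministic vector $x$. At most one term of $V(S^jv+x)$ involves a window that wraps around. Every other term has the same law as the corresponding term of $V(v+x)$. These terms lie in $[0,1]$ and depend on disjoint windows of $v$. Taking every $N$th window in time order splits them into $N$ groups of independent variables.

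Hoeffding's inequality and Lemma 4.1 now show that, for large $C_3$ and with probability at least $1-n^{-3}$,

$$|V(S^jv+x)-\mathbb E\,V(v+x)|\le\tfrac12C_3\sqrt B\log n\tag{5.3}$$

for all $V$, all shifts $j$, and all $x=\mu^0+S^l\Phi\delta$ with $0\le l<n$ and $\delta\in\Gamma^m-\Gamma^m$.

Outliers change a vote by at most $k$. By (5.3), the objective (4.2) is at most $2k$ at $\theta^0$, and hence also at $\hat\theta$.

Put $\delta=\theta^0-\hat\theta$, so that $y-\Phi\hat\theta=v+\mu^0+\Phi\delta+o$. Consider the votes built from this $\delta$, the true type, $\alpha^0$ and $\mu^0$. By (5.3), the difference of expectations in Lemma 5.2 is at most $4k+2C_3\sqrt B\log n$. The windows in Step 1 were chosen to maximize the sum in that lemma. Using Lemma 4.1, we conclude that every $s=S^j\Phi\delta-\Phi\delta$ and every family of $B$ disjoint windows satisfy

$$\sum_I\min\{1,\|s\|_I/\Lambda\}\le C_4(k+\sqrt B\log n)\tag{5.4}$$

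for a constant $C_4\ge1$.

Take $K=C(k+\log^2n)$ with $C$ large. Applied to the windows with $\|s\|_I\ge\Lambda$, inequality (5.4) shows that there are at most $K/2$ of them. The others satisfy

$$\sum_I\frac{\|s\|_I}{C_4\Lambda\log n}\le k+\sqrt B\le\frac K2+\frac BK.$$

Thus $s/(C_4\Lambda\log n)$ is $K$-faint for every $j$, and Lemma 5.3 applies to $\Phi\delta/(C_4\Lambda\log n)$.

By Lemma 5.1, replacing $\alpha^0$ and $\theta^0$ by $\alpha$ and $\theta$ changes only the constant in the conclusion of Lemma 5.3. Rescaling, as described after Definition 3.2, gives the theorem. ∎

### 5.2. THE LOWER BOUND

We now show that outliers can hide a faint signal from every estimator.

**LEMMA 5.4.** *Let $G$ be a measurable function with values in $[0,1]$, and put $\Delta=|\mathbb E\,G(\eta+u)-\mathbb E\,G(\eta)|$.*

1. *Suppose that changing one coordinate changes $G$ by at most $\omega$. If $\lambda>0$ and $\sum_t\Psi(\lambda u_t)\le Q$, then $\Delta\le(\omega Q+\sqrt Q)/\lambda$.*
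2. *Suppose that $G$ varies by at most $\omega$ along every line parallel to $u$. Then $\Delta\le4\omega\min\{1,\|u\|_\Psi\}$.*

*Proof.* Write $\lambda u_tf'=a_t+b_tf$, with $b_t$ nearly optimal in the definition of $\Psi$. Both summands have total mass zero. The difference of expectations is, up to sign, the average over $0\le\tau\le1$ of the integral of $G(\cdot+\tau u)$ against

$$\frac1\lambda\sum_t\,(a_t+b_tf)\otimes\bigotimes_{t'\ne t}f,$$

which is the derivative of the product density in the direction $u$.

Since $a_t$ has mass zero, its term is at most $\omega\|a_t\|_{TV}/\lambda$. The remaining terms together are at most

$$\frac1\lambda\,\mathbb E\Big|\sum_tb_t(\eta_t)\Big|\le\frac1\lambda\Big(\sum_t\int b_t^2f\Big)^{1/2}.$$

This proves the first part.

Taking $\omega=1$ and $\lambda=1/\|u\|_\Psi$, we see that $\Delta\le\min\{1,2\|u\|_\Psi\}$ for every $G$ with values in $[0,1]$. For the second part, let $\pi$ be a projection along $u$. Subtracting $G\circ\pi$ from $G$ leaves $\Delta$ unchanged and gives a function with values in $[-\omega,\omega]$. ∎

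**THEOREM 5.2.** *Let $f$ satisfy Assumption 3.1(a) and let $\alpha\ne0$. If $s=\Phi\delta+\nu$ is $K$-faint for some constant $\nu$, then in every seminorm*

$$\rho^*(k)\ge\frac{|\delta|}{64N}\qquad\text{whenever }k\ge CK\log K.$$

*Proof.* Let $\varepsilon=1/(32N)$, and suppose that an estimator achieves $\rho<\varepsilon|\delta|/2$. Fix $\theta$ and $\mu$. Let $\mathcal R$ be the set of records on which the estimate is farther than $\rho$ from $\theta$. With $\mathrm{dist}$ denoting Hamming distance, put

$$G(e)=\max\{0,\ 1-\mathrm{dist}(\Phi\theta+\mu+Ae,\mathcal R)/k\}.$$

This function is universally measurable, which suffices for Lemma 5.4.

If $G(\eta)>0$, fewer than $k$ outliers make the estimator fail. Hence $\mathbb E\,G(\eta)<1/4$. On the other hand, if $Au=s$, then $\Phi\theta+\mu+A(\eta+\varepsilon u)$ is an outlier-free record with parameter $\theta+\varepsilon\delta$. Hence $\mathbb E\,G(\eta+\varepsilon u)>3/4$. We contradict this by splitting a suitable $u$ into pieces that together move the expectation by at most $1/2$.

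*The decomposition.* Scan $[1,n]$ from the left, each time cutting off the shortest window of strength at least $2/K$. By (3.4), this happens at most $K^2$ times. Split each such window into its last point and the rest.

Together with the final remainder, this partitions $[1,n]$ into at most $K^2$ *single points* and at most $K^2+1$ *weak windows* of strength less than $2/K$. Make these pieces, in time order, the leaves of a binary tree of depth at most $C\log K$. Each node is the window formed by the leaves below it.

For each node $I$, choose $u^I$ supported on $\tilde I$ with $A_Iu^I=s_I$ and $\|u^I\|_\Psi=\|s\|_I$. For a node with children $I'$ and $I''$, put

$$w^I=u^I-u^{I'}-u^{I''}.$$

The vector $u$ at the root satisfies $Au=s$, and

$$u=\sum_{\text{internal nodes}}w^I+\sum_{\text{single points}}u^I+\sum_{\text{weak windows}}u^I.\tag{5.5}$$

We add the pieces one after another. This is legitimate because the bounds below hold for every translate of $G$.

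*The first two sums.* The vector $Au^I$ equals $s$ on $I$ and vanishes at distance $N$ or more from $I$. Thus $Aw^I$ is supported near the two ends of $I$ and the cut between its children, and it has at most $4N$ non-zero entries. It follows that $G$ varies by at most $4N/k$ along lines parallel to $w^I$, however long $I$ is. Also $\|w^I\|_\Psi\le3\|s\|_I$. The same bounds hold for $u^I$ when $I$ is a single point.

By Lemma 5.4(2), each of these pieces moves the expectation by at most $(C/k)\min\{1,\|s\|_I\}$. The single points form a family of at most $3K^2$ disjoint windows, and so does each level of the tree. By (3.4), the total change is at most $CK\log K/k$. This is at most $1/4$ when the constant in the theorem is large enough.

*The third sum.* Call it $U$. Each index belongs to at most $N$ of the sets $\tilde I$, so convexity gives

$$\sum_t\Psi\Big(\frac{KU_t}{2N}\Big)\le\sum_{\text{weak }I}\ \sum_t\Psi\Big(\frac{Ku^I_t}2\Big)\le2K^2 .$$

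Changing one innovation changes $G$ by at most $N/k\le1/K$. Apply Lemma 5.4(1) to $\varepsilon U$ with $\lambda=K/(2N\varepsilon)$ and $Q=2K^2$. The expectation moves by at most $8N\varepsilon=1/4$, which gives the contradiction. ∎

The two theorems combine to give the main result.

**THEOREM 5.3.** *Consider the system (3.1) under Assumption 3.1. With probability at least $1-n^{-2}$, inequality (1.1) holds simultaneously for all seminorms, all $0\le k\le n$ and all $o$ with at most $k$ non-zero entries.*

*Proof.* By Theorem 5.1, Theorem 5.2 applies to $\delta=(\hat\theta-\theta)/(C\log^4n)$ with $K=C(k+\log^2n)$. Finally, $\log K\le C\log n$. ∎

### 5.3. EXPLICIT RATES

Fix $\theta,\mu$, a filter $\alpha\ne0$ and a density satisfying (a) and (b). Suppose that $\Psi(u)\asymp|u|^\gamma$ for $|u|\le1$, where $1\le\gamma\le2$.

This holds with $\gamma=1$ for the uniform density and with $\gamma=2$ when the Fisher information is finite. For $1<\gamma<2$ it holds for the density proportional to $(1-x^2)^{\gamma-1}$ on $[-1,1]$. In that case, use (3.2) with $F(x)\asymp u^\gamma$ and the construction in Lemma 3.1 with $\tau_0\asymp u^\gamma$.

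Let $r$ be the largest multiplicity of a zero of $\sum_j\alpha_jz^j$ on the unit circle, with $r=0$ if there is none. In this subsection $|\cdot|$ is the Euclidean norm. Constants may also depend on the fixed system and on the law of, or bound on, the regressors. We call $\rho$ the *optimal rate* if $\rho^*(k)\ge\rho/\log^Cn$ and, with probability at least $1-n^{-2}$, $|\hat\theta-\theta|\le\rho\log^Cn$.

**COROLLARY 5.1.** *Let $\log n\le k\le n/C$.*

1. *Let the $\phi_i$ be bounded, i.i.d. and independent of the noise, with nonsingular covariance. With probability at least $1-n^{-2}$ over the regressors, the optimal rate is $k^{2/\gamma-1}n^{-1/\gamma}+k/n$ if $r=0$, and $(k/n)^{r-1/2+1/\gamma}$ if $r\ge1$.*
2. *Let $r\ge1$. Every uniformly bounded regressor sequence has $\rho^*(k)\ge(k/n)^{r+1/\gamma}/\log^Cn$. If $m=1$ and $\phi_i=\mathrm{Re}\,\zeta^i$, where $\zeta\ne1$ is a zero of multiplicity $r$ on the unit circle, then $(k/n)^{r+1/\gamma}$ is the optimal rate.*

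*Proof.* We have $\|u\|_\Psi\asymp\|u\|_\gamma$. Put $a=\max\{r-1/2,0\}+1/\gamma$ in part 1 and $a=r+1/\gamma$ in part 2. In part 1 we may centre the regressors when estimating strengths, since their mean is absorbed by $\nu$.

*Lower bounds.* Partial fractions give a two-sided convolution inverse $\beta$ of $\alpha$. It decays geometrically if $r=0$, and satisfies $|\beta_t|\le C(1+|t|)^{r-1}$ if $r\ge1$. For $s=\Phi\delta$ and a window of length $L$, use the preimage $\beta*(s1_I)$.

On $\tilde I$, its entries are at most $C|\delta|L^r$ for bounded regressors. In part 1, Hoeffding's inequality improves this to $C|\delta|L^{\max\{r-1/2,0\}}\sqrt{\log n}$, for all windows and all $\delta$, with probability at least $1-n^{-3}$. In both parts, therefore,

$$\|\Phi\delta\|_I\le\kappa|I|^a,\qquad\kappa=C|\delta|\sqrt{\log n}.$$

If $a\ge1$, then $\min\{1,\kappa|I|^a\}\le\kappa^{1/a}|I|$. So $\Phi\delta$ is $K$-faint when $\kappa\le(K/n)^a$.

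If $a\le1$, the sum in (3.4) is at most $\kappa n^aB^{1-a}$. This is at most $K$ when $\kappa\le K/n$. When $\kappa\le K^{2a-1}n^{-a}$, it is at most $K^a(B/K)^{1-a}\le K+B/K$.

Theorem 5.2 with $K=k/(C\log k)$ now gives all the lower bounds.

*Upper bounds.* Divide the record into $B=\lfloor n/(2L)\rfloor$ windows of length $2L$, where $B\ge\log^2n$, and $L\ge C$ if $r\ge1$. We claim that for all $\delta$ and $\nu$, at least $B/C$ of them satisfy

$$\|\Phi\delta+\nu\|_W\ge|\delta|L^a/C.\tag{5.6}$$

In part 1 the claim holds with probability at least $1-n^{-3}$.

Let $I$ be the first half of $W$, and let $z=S^h\Phi\delta-\Phi\delta$, where $h=L$ in part 1 and $h=1$ in part 2. The left side of (5.6) is at least $\|z\|_I/2$.

Suppose first that $r=0$. Then $\|z\|_I\ge\|z_I\|_\gamma/C$. The vectors $\phi_{i+L}-\phi_i$, with $i$ running over the first halves, are i.i.d. By the Vapnik–Chervonenkis inequality, for all $\delta$ simultaneously a fixed fraction of the $z_i$ have size at least $|\delta|/C$. This gives the claim.

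Now let $r\ge1$, and let $\zeta$ be a zero of multiplicity $r$ on the unit circle. Fix a smooth non-zero function $\psi\ge0$ supported in $(0,1)$. Index $I$ by $1,\dots,L$ and put $b_i=\psi(i/L)\zeta^i$. Taylor's formula gives $\|A_I^Tb\|_\infty\le CL^{-r}$. By Hölder's inequality,

$$\|z\|_I\ge L^{r+1/\gamma-1}\Big|\sum_ib_iz_i\Big|\Big/C .$$

For the sinusoid, the sum has size at least $|\delta|L/C$ on every window. For i.i.d. regressors, the Paley–Zygmund inequality gives size at least $|\delta|\sqrt L/C$ with probability at least $1/C$. The windows are independent, and the Vapnik–Chervonenkis inequality again gives uniformity in $\delta$. The claim follows.

By Theorem 5.1 and (5.6), the vector $\delta=(\hat\theta-\theta)/(C\log^4n)$ satisfies

$$\min\{1,|\delta|L^a\}\le C(K/B+1/K),\qquad K=C(k+\log^2n).$$

If $r\ge1$, choose $L$ so that $B$ is a large constant multiple of $K$. The right side is then less than one, and $|\delta|\le C(K/n)^a$. If $r=0$, choose $L=\lceil n/K^2\rceil$, which gives $|\delta|\le C(K^{2/\gamma-1}n^{-1/\gamma}+K/n)$. ∎

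## 6. Concluding remarks

Under Assumption 3.1, the single condition (3.4) describes, up to logarithms, which parameter changes can be hidden by noise and outliers together. Not knowing the filter, the innovation density or the number of outliers costs only logarithmic factors. The bound on the filter order can also be dropped asymptotically. If $N$ grows slowly enough with $n$, then $C$ is replaced by a factor that grows as slowly as we wish.

Three limitations remain. First, we have not determined which logarithms are necessary, or how the constants must depend on $m$ and $N$. Second, Assumption 3.1 includes the uniform innovations used in the examples of [2], but not every bounded distribution allowed there. The negative result of [4] suggests that some restriction is unavoidable. Third, the search has quasi-polynomial size, whereas the algorithm of [2] is linear in $n$ for fixed $k$ and $m$. Whether (1.1) can be attained in polynomial time is open.
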